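\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,braket}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\vF}{\mathsf{f}}
\newcommand{\vM}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\UM}{\mathrm{UM}}

\begin{document}

\title{Computational One-Server Private Retrieval of\\ Quantum Messages from Succinct Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}
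\maketitle

\begin{abstract}
A user who wants one of $\vF$ unknown $\ell$-qubit states from a single server must exchange $\vF\ell$ qubits if her choice is to be perfectly hidden and no entanglement is shared.
We study what is needed to do better against a computationally bounded server.
First, we prove that protocols in which the purified user holds fewer than $\vF\ell$ qubits exist if and only if succinct commitments to quantum states exist.
Saving one qubit of this memory against an honest server already implies exact protocols against malicious servers whose communication and user computation are $\ell\lambda^{o(1)}$, for all $\vF$ and $\ell$ polynomial in the security parameter $\lambda$.
In particular, short-key pseudorandom unitaries suffice, although they are not known to imply one-way functions.
Second, we prove that quantum-secure one-way functions give rate one against a malicious server: for fixed $\vF$ and long messages, $(1+o(1))\ell$ qubits of total communication are enough.
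All statements concern non-uniform circuits and adversaries with quantum advice.
\end{abstract}

\section{Introduction}

\subsection{Background: private information retrieval (PIR) from one server}

\subsubsection{Classical PIR}
In PIR, a user reads one of $\vF$ messages and keeps its index secret.
With one unbounded server, nothing is better than downloading every message \cite{CGKS98}.
Computational assumptions remove this obstacle \cite{KO97}, but they must be of public-key type.
Any nontrivial protocol yields oblivious transfer \cite{DMO00}, which has no black-box construction from one-way functions \cite{IR89}.

\subsubsection{Quantum PIR for classical messages}
We write C-QPIR for the retrieval of classical messages over a quantum channel.
Sublinear protocols exist when an honest server holds a classical database \cite{LeG12,KLLGR16}, but not when an unbounded server may purify its input \cite{BB15,ABC19}.
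Recently, Ananth, Bhardwaj, and Gulati \cite{ABG26} obtained C-QPIR with polylogarithmic communication from one-way functions, by combining the technique of \cite{KdW03} with distributed point functions \cite{GI14}.
To our knowledge, this is the weakest assumption known to suffice.
On related tasks, Zhang \cite{Zha23} obtained succinct classical two-party computation with inverse-polynomial security from collapsing hash functions, and Bartusek and Malavolta \cite{BM26} obtained blind delegation with a small quantum client from one-way functions.

\subsubsection{Quantum PIR for quantum messages}
Song and Hayashi \cite{SH21} introduced the retrieval of quantum states, which we call QPIR.
In their blind setting, the server holds one copy of each of $\vF$ unknown states.
Let each state have $\ell$ qubits and put $\vM=\vF\ell$.
They proved that $\vM$ qubits must be communicated even if the server is honest, unless entanglement is shared in advance (see also \cite{SLH24}).
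Thus the best one-server rate is $1/\vF$, whereas two entangled servers can deliver classical messages at rate one \cite{SH19}.

They left computational secrecy open.
Quantum homomorphic encryption \cite{DSS16,Mah18} provides a solution under lattice assumptions, and such encryption can have rate one \cite{CDM21}.
This does not tell us which assumption the task itself requires.

\subsection{Contribution: computational QPIR in the blind setting}

\subsubsection{A necessary and sufficient assumption}
The proof in \cite{SH21} shows that the purified user must end the interaction holding at least $\vM$ qubits.
We prove that this bound can be broken with computational secrecy if and only if the succinct quantum state commitments of Gunn, Ju, Ma, and Zhandry \cite{GJMZ23} exist (Theorem~\ref{theo:main}).
The equivalence has no intermediate regime.
If one qubit of the user's memory can be saved against an honest server, then any polynomial number of messages can be handled against a malicious server with subpolynomial cost per retrieved qubit.

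As a consequence, one-server PIR follows from pseudorandom unitaries \cite{JLS18} with short keys.
There is oracle evidence that pseudorandom unitaries do not imply one-way functions \cite{Kre21}, so this goes beyond \cite{ABG26} even for classical messages.

\subsubsection{Rate one from one-way functions}
Assuming quantum-secure one-way functions, we retrieve one of a fixed number of long quantum messages from a malicious server with $(1+o(1))\ell$ qubits, upload included (Theorem~\ref{theo:rate}).
Symmetric-key cryptography therefore raises the one-server rate from $1/\vF$ to the optimal value $1$.
Table~\ref{tab:comp} compares the results.

\begin{table}[t]
\centering
\caption{One-server retrieval without prior entanglement}\label{tab:comp}
\begin{tabular}{|c|c|c|c|}
\hline
Messages & Assumption & Communication & Ref.\\
\hline
Quantum & None & $\vF\ell$ (optimal) & \cite{SH21}\\
Classical & One-way functions & $\ell\cdot\mathrm{poly}(\lambda)$ & \cite{ABG26}\\
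Classical & Succinct commitments & $\ell\cdot\mathrm{poly}(\lambda)$ & Theorem~\ref{theo:cl}\\
Quantum & Succinct commitments & $\ell\cdot\lambda^{o(1)}$ & Theorem~\ref{theo:main}\\
Quantum & One-way functions & $(1+o(1))\ell$ for fixed $\vF$, $\ell\ge\lambda^2$ & Theorem~\ref{theo:rate}\\
\hline
\end{tabular}\\[0.4em]
The factor $\lambda^{o(1)}$ uses a rescaling of the security parameter $\lambda$, which also applies to the factors $\mathrm{poly}(\lambda)$.
\end{table}

\subsubsection{Ideas and their origins}
A succinct commitment lets the server lose access to a long state by sending a short register.
QPIR forces exactly this loss: the retrieved message leaves the server, and by secrecy every message must appear to have left.
Conversely, a commitment can erase the trace that a query leaves on the server.
The difficulty is to verify the erasure cheaply and with negligible error.

We use two amplification arguments.
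The first combines random tests with queries of limited independence.
Its test comes from quantum private queries \cite{GLM08} and is related to the test of Rosenthal and Yuen \cite{RY22}.
Treating tested sessions as virtual servers is in the spirit of \cite{IPS08}, and the queries use random curves \cite{BF90,CGKS98} and packed secret sharing \cite{FY92}.
The second argument is an XOR lemma (compare \cite{BQSY24}) for hidden shifts applied by gate teleportation \cite{GC99}.
The gadgets resemble those of \cite{DSS16}, but the untrusted server prepares them, and the user fetches their keys by a recursion in the style of \cite{KO97}.
Tree commitments are from \cite{CM21,GJMZ23}, and fetching teleportation outcomes by C-QPIR is from \cite{SH21}.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:def} states the main theorems.
Section~\ref{sec:nec} proves necessity.
Section~\ref{sec:ses} analyzes randomly tested sessions.
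Sections~\ref{sec:cl} and~\ref{sec:q} prove sufficiency for classical and quantum messages, and Section~\ref{sec:rate} achieves rate one.

\section{Preliminaries}\label{sec:pre}

Let $[a]=\{1,\ldots,a\}$.
Bit strings are added modulo two, and $\ket{+}$ is the uniform superposition on a register.
All objects are indexed by a security parameter $\lambda$, and inequalities are meant for large $\lambda$.
\emph{Efficient} means implemented by a family of polynomial-size quantum circuits, not necessarily uniform.
Adversaries may also receive an arbitrary advice state, and all assumptions are made against such adversaries.

For channels, $\mathcal A\approx\mathcal B$ means that every efficient distinguisher with one use of the channel has negligible advantage.
Adversaries can hardwire the worst case for each $\lambda$.
Hence one negligible function bounds all reductions of a given polynomial size, and polynomially many steps of the form $\approx$ can be chained.
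A channel is \emph{constant} if it discards its input and outputs a fixed state.

A \emph{commitment} is an isometry $W\colon M\to C\otimes D$, given by an efficient unitary circuit on $M$ and ancillas, such that
\begin{align}
\Tr_C W(\cdot)W^\dagger\ \approx\ \text{a constant channel}. \label{eq:bind}
\end{align}
This is swap binding in the sense of \cite{GJMZ23}.
The commitment is \emph{succinct} if $C$ has fewer qubits than $M$.
By reversing the circuit, one can measure the projector $WW^\dagger$ and apply $W^\dagger$ on its range.

The basic example \cite{GJMZ23} is
\begin{align}
W=2^{-\lambda/2}\sum_{s\in\{0,1\}^\lambda}\ket{s}_C\otimes \mathsf U_s, \label{eq:pad}
\end{align}
where $\mathsf U_s$ is a pseudorandom unitary on more than $\lambda$ qubits.
One can also take $\mathsf U_s=\sX^{u}\sZ^{v}$, where $(u,v)$ is the output of a pseudorandom generator on the seed $s$.
One-way functions give such generators for every polynomial length \cite{HILL99}.

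\begin{prop}[{\cite{GJMZ23}}]\label{prop:ext}
If succinct commitments exist, there are polynomially bounded $n\ge\lambda$ and $\eta\ge1$ with the following property.
For every polynomially bounded $L$, there is a commitment $W_L$ to $L$ qubits in which $C$ has $n$ qubits and $D$ has $\eta L$ qubits.
Its circuit size is at most $L$ times a fixed polynomial.
\end{prop}
\begin{proof}
Pad $C$ with zeros, and let $\lambda$ extra message qubits pass directly into $C$.
This gives a commitment to $n+1$ qubits with $n\ge\lambda$ qubits in $C$ and $\eta$ qubits in $D$.
Starting from $C=\ket{0}$, commit to $C$ and one new message qubit, and repeat $L$ times.
When the last $C$ is traced out, \eqref{eq:bind} replaces the last step by a constant channel.
This traces out the previous $C$, and we continue backwards.
\end{proof}

\section{Definitions and Main Theorems}\label{sec:def}

Let $\vF$ and $\ell$ be polynomially bounded.
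The server holds $\ell$-qubit registers $X_1,\ldots,X_{\vF}$, which may be entangled with each other and with a reference.
The user holds an index $k$.
A protocol $\Phi$ consists of two efficient interactive circuits that share no initial resource.
The user may abort, and she announces it if she does.

As in \cite{SH21}, we can purify both parties, so that each keeps whatever it measures or discards.
The interaction is then an isometry
\[
V_k\colon X_1\otimes\cdots\otimes X_{\vF}\to U\otimes S,
\]
where $U$ and $S$ are the systems of the user and the server after the last message.
The user computes her output $Y$ from $U$.
We consider the following conditions.
\begin{itemize}
\item \textbf{Correctness}: For every $k$, the channel from the messages to $Y$ is within negligible diamond distance of the channel that outputs $X_k$. The protocol is \emph{exact} if the distance is zero.
\item \textbf{Secrecy against the honest server}: The channels $\cN_k=\Tr_U V_k(\cdot)V_k^\dagger$ satisfy $\cN_k\approx\cN_{k'}$ for all $k,k'$.
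\item \textbf{Secrecy against malicious servers}: The protocol is \emph{$\epsilon$-secret} if every efficient server, however it deviates, distinguishes any two indices with advantage at most $\epsilon+\negl(\lambda)$. It is \emph{secret} if it is $0$-secret.
\end{itemize}
The purified honest strategy is one possible server, so a secret protocol is also secret against the honest server.

The communication $\CC(\Phi)$ is the largest total number of qubits sent in both directions.
The user memory $\UM(\Phi)$ is the number of qubits of $U$.
The user cost $\UC(\Phi)$ counts all qubits, gates, and qubit transmissions of the purified user.
It bounds both $\CC(\Phi)$ and $\UM(\Phi)$.

\begin{theo}\label{theo:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some polynomially bounded $\vF$ and $\ell$, there is a correct QPIR protocol that is secret against the honest server and has $\UM(\Phi)\le\vM-1$.
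\item[(b)] Succinct commitments exist.
\item[(c)] For all polynomially bounded $\vF$ and $\ell$, there is an exact QPIR protocol that is secret against malicious servers and has $\UC(\Phi)\le\ell\lambda^{o(1)}$.
\end{enumerate}
\end{theo}

Together with \eqref{eq:pad}, this gives the following.
\begin{coro}
Statement (c) holds if there are pseudorandom unitaries whose key length is smaller than the number of qubits on which they act.
\end{coro}

\begin{theo}\label{theo:rate}
Suppose that quantum-secure one-way functions exist.
For every constant $\vF$ and every polynomially bounded $\ell\ge\lambda^2$, there is an exact QPIR protocol that is secret against malicious servers and has $\CC(\Phi)=(1+o(1))\ell$.
\end{theo}

In both theorems, we first reach every inverse-polynomial error and then apply a standard diagonal argument.
This is the only step that adds non-uniformity to the honest parties.

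\begin{lemm}\label{lemm:diag}
For $a=2,3,\ldots$, let $\Phi^{(a)}$ be a $\lambda^{-a}$-secret protocol.
Suppose that its size is at most $\lambda^{d}$ for large $\lambda$, with $d$ independent of $a$.
If $a(\lambda)\to\infty$ slowly enough, then $\Phi^{(a(\lambda))}$ is efficient and secret.
\end{lemm}
\begin{proof}
For each $a$ there is a threshold $\lambda_a$ beyond which the size bound holds and every server of size at most $\lambda^a$ has advantage at most $2\lambda^{-a}$.
Otherwise, infinitely many counterexamples would form an efficient attack on $\Phi^{(a)}$.
Take any $a(\lambda)\to\infty$ with $\lambda_{a(\lambda)}\le\lambda$ for large $\lambda$.
\end{proof}

\section{Necessity of Succinct Commitments}\label{sec:nec}

The following argument is a computational counterpart of the decoupling step in \cite[Lemma 3]{SH21}.

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Theorem~\ref{theo:main}]
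Let $\cT_k$ be the channel that resets $X_k$ to $\ket{0}$.
We use the continuity of Stinespring dilations \cite{KSW08}: if two channels have diamond distance at most $\delta$, then any complementary channel of the first is within $2\sqrt\delta$ of a post-processing of a complementary channel of the second.

Every complementary channel of the map that outputs $X_k$ ignores $X_k$.
The channel $\cN_k$ is a marginal of a complementary channel of the map to $Y$.
By correctness, $\cN_k$ and $\cN_k\circ\cT_k$ therefore have negligible diamond distance.
Secrecy now gives
\[
\cN_1\approx\cN_k\approx\cN_k\circ\cT_k\approx\cN_1\circ\cT_k
\qquad\text{for every }k.
\]
Precomposing with $\cT_{k-1}\circ\cdots\circ\cT_1$ and chaining over $k$, we obtain
$\cN_1\approx\cN_1\circ\cT_{\vF}\circ\cdots\circ\cT_1$.
The right side is constant.
Thus $W=V_1$ is a commitment with $C=U$ and $D=S$, and it is succinct because $\UM(\Phi)<\vM$.
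\end{proof}

The implication (c)$\Rightarrow$(a) follows by taking $\vF=\lambda$ and $\ell=1$.
The next three sections prove (b)$\Rightarrow$(c).

\section{Randomly Tested Sessions}\label{sec:ses}

Consider $N$ consecutive sessions with queries $q_1,\ldots,q_N$, which are bit strings of a common length.
Each session is independently a \emph{test} with probability $\tau$ and is \emph{real} otherwise.
A failed test causes an immediate abort.
In this section the server may be unbounded.

We fix the queries and purify everything else, recording the modes and test outcomes in orthogonal flags.
Suppose that the sessions have the following form, up to isometries that do not depend on the queries.
\begin{itemize}
\item A real session $i$ applies an isometry $A_i(q_i)$.
\item A test does not use $q_i$. On input $\phi$ it passes with probability $\|P_i\phi\|^2$, where
\begin{align}
P_i=\E_q\, R_i(q)^\dagger A_i(q) \label{eq:pass}
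\end{align}
for some isometries $R_i(q)$, and $q$ is uniform.
\end{itemize}
Put $G_i(q)=R_i(q)P_i$ and $E_i(q)=A_i(q)-G_i(q)$.
Then \eqref{eq:pass} gives
\begin{align}
G_i(q)^\dagger G_i(q)=P_i^\dagger P_i,\qquad
\E_q\,G_i(q)^\dagger E_i(q)=0,\qquad
\E_q\,E_i(q)^\dagger E_i(q)=\sI-P_i^\dagger P_i. \label{eq:orth}
\end{align}

Substituting $A_i=G_i+E_i$ in every real session expands the state into terms.
The \emph{weight} of a term is its number of factors $E_i$.
Fix an integer $w\ge1$.
Let $\psi$ be the final vector, and let $\psi^{<}$ be the sum of its terms of weight less than $w$.
Let $\psi_{i,v}$ be the sum of the non-aborted terms of weight $v$ after $i$ sessions, and put
\[
\chi_i=\sqrt{1-\tau}\,E_i(q_i)\psi_{i-1,w-1}.
\]
If $\Pi$ is the projector onto acceptance by the server, define two functions of the queries by
\[
F_1=\braket{\psi^<|\Pi|\psi^<},\qquad F_2=\sum_{i=1}^N\|\chi_i\|^2 .
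\]

\begin{lemm}\label{lemm:ses}
Suppose that the means of $F_1$ and $F_2$ under some distribution of $(q_1,\ldots,q_N)$ are each within $\zeta$ of their means under the uniform distribution.
Then the acceptance probabilities under the two distributions differ by at most
\[
\zeta+6\sqrt{N\big((1-\tau)^w+\zeta\big)}.
\]
\end{lemm}
\begin{proof}
For uniform queries, set $a_{i,v}=\E\|\psi_{i,v}\|^2$ and $\delta_{i,v}=\E\|E_i(q_i)\psi_{i-1,v}\|^2$, with $\delta_{i,-1}=0$.
The real branch of $\psi_{i,v}$ is $\sqrt{1-\tau}\,(G_i\psi_{i-1,v}+E_i\psi_{i-1,v-1})$.
Its test branch has squared norm $\tau\|P_i\psi_{i-1,v}\|^2$.
Since $q_i$ is independent of the earlier queries, \eqref{eq:orth} yields
\[
a_{i,v}=a_{i-1,v}-\delta_{i,v}+(1-\tau)\delta_{i,v-1}.
\]
Summing over $i$ gives $\sum_i\delta_{i,0}\le1$, and $\sum_i\delta_{i,v}\le(1-\tau)\sum_i\delta_{i,v-1}$ for $v\ge1$.
Hence the uniform mean of $F_2$ is at most $(1-\tau)^w$.

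For fixed queries, group the terms of $\psi-\psi^<$ by the session $i$ in which the weight reaches $w$.
The sum of group $i$ is the image of $\chi_i$ under the isometry that performs the rest of the interaction.
Therefore $\|\psi-\psi^<\|^2\le NF_2$.

Under either distribution we thus have $\E\|\psi-\psi^<\|^2\le e^2$, where $e^2=N((1-\tau)^w+\zeta)$.
We may assume $e\le1$, since the claim is trivial otherwise.
The acceptance probability is then within $e(2+e)\le3e$ of $\E F_1$, and the lemma follows.
\end{proof}

\section{C-QPIR Protocol from Succinct Commitments}\label{sec:cl}

\begin{theo}\label{theo:cl}
If succinct commitments exist, there is a polynomial $\kappa$ with the following property.
For every polynomially bounded $\vF$, one of $\vF$ classical bits can be retrieved by an exact and secret protocol with user cost at most $\kappa(\lambda)$.
\end{theo}

Assume $\vF\ge2$, and put $\nu=\lceil\log\vF/\log\lambda\rceil$, $s=2\nu\lambda^2$, and $N=4s$.
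Let $\F$ be the field of characteristic two with $N<|\F|\le2N$.
Identify the indices with points of $\F^\nu$ whose coordinates lie in a fixed set of size $\lambda$.
The server extends its database to a polynomial $g\colon\F^\nu\to\F$ of degree less than $\lambda$ in each variable.
The table of $g$ has
\begin{align}
|\F|^\nu\le(16\nu)^\nu(\vF\lambda)^2 \label{eq:table}
\end{align}
entries, which is polynomial because $\nu$ is bounded.

A \emph{tree commitment} to $g$ places the values $g(q)$ in $n$-qubit registers at the leaves of a binary tree.
Working upwards, it applies $W_{2n}$ to each pair of siblings and uses the output $C$ as their parent.
Let $W^q$ be the composition of the isometries on the path from the leaf $q$ to the root.
It maps the leaf and the siblings along the path to the root and the $D$-registers on the path.
Applying \eqref{eq:bind} from the root downwards gives
\begin{align}
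\Tr_{\mathrm{root}}W^q(\cdot)W^{q\dagger}\ \approx\ \text{a constant channel}. \label{eq:tree}
\end{align}

\begin{prot}[C-QPIR]\label{prot:cl}
The user chooses a uniformly random curve $\gamma\colon\F\to\F^\nu$ of degree at most $2\lambda$ with $\gamma(0)=k$.
She sets $q_i=\gamma(\alpha_i)$ for fixed distinct nonzero $\alpha_1,\ldots,\alpha_N\in\F$.
She samples the modes with $\tau=1/2$, conditioned on having at least $s$ real sessions.
Session $i$ is as follows.
\begin{enumerate}
\item \textbf{Commitment}: The server prepares a fresh tree commitment to $g$ and sends the root.
\item \textbf{Query}: The user prepares a register $J$ in $\ket{q_i}$ if the session is real, and in $\ket{+}$ if it is a test. She copies $J$ to a new register $I$ by CNOT gates and sends $I$.
\item \textbf{Answer}: Controlled on the value $q$ of $I$, the server swaps the $D$-registers on path $q$ into a buffer. It sends the buffer.
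\item \textbf{Reading}: The user measures the projector $\sum_q\ket{q}\!\bra{q}_J\otimes W^qW^{q\dagger}$. If this succeeds and the session is real, she applies $W^{q_i\dagger}$, measures the leaf, and applies $W^{q_i}$. In every case she returns the buffer and discards the root.
\item \textbf{Return}: The server undoes its swaps and returns $I$. The user repeats the CNOT gates from $J$ to $I$. In a test, she measures whether $J$ is in $\ket{+}$ and aborts if it is not.
\end{enumerate}
Finally, she interpolates $g\circ\gamma$ from the measured leaves and outputs its value at $0$.
\end{prot}

The following three properties prove Theorem~\ref{theo:cl}.
\begin{itemize}
\item \textbf{Correctness}:
With an honest server, the projection in Step 4 succeeds with certainty and disturbs nothing.
Hence all tests pass, and each real session gives $g(q_i)$.
The degree of $g\circ\gamma$ is less than $s$, so the output is $g(k)$.

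\item \textbf{Secrecy}:
Removing the conditioning on the modes changes their distribution by at most $\exp(-N/8)$.
Next, remove the leaf measurements one at a time.
After a successful projection, the root and the buffer lie in the range of $W^{q_i}$.
Neither the root nor the measured value affects any later message.
By \eqref{eq:tree}, the returned buffer can be replaced by the same fixed state whether or not the leaf is measured.
So each removal has a negligible effect.

Real sessions and tests now perform the same operation, which uses $J$ only as a control.
Its purification is $\sum_q\ket{q}\!\bra{q}_J\otimes A_i(q)$, and a passed test applies $\E_qA_i(q)$.
This is \eqref{eq:pass} with $R_i(q)=\sI$, so $G_i$ does not depend on the query.
For $w=\lambda$, the functions $F_1$ and $F_2$ are therefore sums of functions of at most $2\lambda$ queries each.
Any $2\lambda$ queries are independent and uniform, so Lemma~\ref{lemm:ses} applies with $\zeta=0$.
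The acceptance probability is within $6\sqrt{N2^{-\lambda}}$ of a number that does not depend on $k$.

\item \textbf{Complexity}:
We have $\nu\le\lambda$, so $N\le8\lambda^3$ and the tree has depth $O(\lambda\log\lambda)$.
The user works on one path per session.
Her cost is thus bounded by a polynomial that does not depend on $\vF$.
\end{itemize}

\section{QPIR Protocol from Succinct Commitments}\label{sec:q}

Protocol~\ref{prot:cl} copies the database in every session, which is impossible for quantum messages.
Instead, we divide the messages into groups of $B$ and shift each group by an amount hidden from the server.
The user can then name a position openly, which reduces the number of messages by a factor of $B$.

\begin{theo}\label{theo:q}
Suppose that succinct commitments exist, and let $n,\eta$ be as in Proposition~\ref{prop:ext}.
There is a polynomial $\kappa'$ with the following property.
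Let $c,t\ge1$ be constants, and let $B=2^b\ge2$, $T\ge4$, and $L$ be polynomially bounded.
Then there is an exact $\epsilon$-secret QPIR protocol for $B^c$ messages of $L$ qubits with
\[
\UC\le3\kappa' n\,B^2(tT)^{c+1}(3\eta^t)^c\,L,
\qquad
\epsilon=(2t+4)^c\,B\,\big(2/\sqrt T\big)^t .
\]
\end{theo}

\subsection{Construction}

Let $\ket{\Omega_L}_{FCD}$ be obtained from $L$ ebits by applying $W_L$ to one half. The other half is $F$.
A \emph{gadget} of length $L$ is the state
\[
\ket{\Gamma}=\frac1{\sqrt B}\sum_{r\in\{0,1\}^b}\ket{r}_Z\otimes\bigotimes_{x\in\{0,1\}^b}\ket{\Omega_L}_{F_x\,C_{x+r}\,D_{x+r}} .
\]
Its \emph{key} consists of $Z$ and all $C_y$, padded to $2Bn$ qubits.
The key length does not depend on $L$.
Its \emph{body} consists of all $F_x$ and $D_y$.
Let $\rho_r$ be the state of the body given $Z=r$.
Applying \eqref{eq:bind} to each of the $B$ factors shows that
\begin{align}
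\rho_r\approx\rho_0\qquad\text{for all }r. \label{eq:gad}
\end{align}

\begin{prot}[QPIR protocol $\Phi_c$]\label{prot:q}
In $\Phi_0$, the server sends its only message.
For $c\ge1$, write the target as $k=(p,x_0)$, with a group $p\in\{0,1\}^{b(c-1)}$ and a position $x_0\in\{0,1\}^b$.
An abort in a subprotocol aborts the whole protocol.
\begin{enumerate}
\item \textbf{Hidden shifts}: There are stages $i=1,\ldots,t$.
At the start of stage $i$, each message has $L_i=\eta^{i-1}L$ qubits.
The user secretly chooses $\theta\in[T]$ uniformly, and trials $u=1,\ldots,\theta$ follow.
\begin{enumerate}
\item In every trial, the server prepares $B^{c-1}$ fresh gadgets of length $L_i$. The user chooses a uniform $j\in\{0,1\}^{b(c-1)}$ and retrieves the key of gadget $j$ by $\Phi_{c-1}$.
\item If $u<\theta$, she announces a test and reveals $j$. The server sends the body of gadget $j$. She measures $\ket{\Gamma}\!\bra{\Gamma}$ on the key and the body, and aborts if this fails.
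\item If $u=\theta$, she announces the end of the stage and sends $\sigma=p+j$.
She measures $Z$ to obtain $r_i$, sets $x_i=x_{i-1}+r_i$, and stores $C_{x_i}$.
For every $(p',x)$, the server performs Bell measurements on message $(p',x)$ and the register $F_x$ of gadget $p'+\sigma$.
It records the $2L_i$-bit outcome $\mu_i(p',x)$.
The register $D_y$ of that gadget becomes the new message $(p',y)$.
\end{enumerate}
\item \textbf{Selection}: The user sends $x_t$. The server keeps the message $(p',x_t)$ of each group $p'$.
\item \textbf{Retrieval}: The user retrieves the remaining message of group $p$ by $\Phi_{c-1}$. She retrieves $\mu_i(p,x_{i-1})$ for every $i$, bit by bit, by Protocol~\ref{prot:cl}.
\item \textbf{Reconstruction}: For $i=t,\ldots,1$, she applies $W_{L_i}^\dagger$ to the register stored in stage $i$ and her current message. She then undoes the Pauli operator specified by $\mu_i(p,x_{i-1})$.
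\end{enumerate}
\end{prot}

\subsection{Analysis}

The main step is to show that the total shift is hidden, even though the server prepares the gadgets.

\begin{lemm}\label{lemm:xor}
Fix the target, a nonzero $z\in\{0,1\}^b$, and an efficient server that outputs a bit $o$ after Step 1.
Let $\omega_i=o\cdot(-1)^{z\cdot(r_i+\cdots+r_t)}$, with $\omega_i=0$ in case of abort.
Then $|\E\,\omega_1|\le(2/\sqrt T)^t+\negl(\lambda)$.
\end{lemm}
\begin{proof}
The user's messages in a stage do not depend on her records from earlier stages.
Hence the mean of $\omega_i$, when the interaction starts at stage $i$, is given by a Hermitian operator $M_i$ on the server's memory.
We have $\|M_{t+1}\|\le1$, so it suffices to prove
\begin{align}
\|M_i\|\le\frac2{\sqrt T}\|M_{i+1}\|+\negl(\lambda). \label{eq:contract}
\end{align}

Fix an initial state for stage $i$.
Let $\phi_u$ be the purified, subnormalized state after part (a) of trial $u$, in the branch with no abort so far.
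It includes $j$, and it is the same for every $\theta\ge u$.
Let $O_u$ be the efficient unitary, controlled on $j$, by which the server would answer a test.
Its ancillas are included in $\phi_u$, and it does not act on the user's key register.
For $u=T$, choose any efficient response.
Put
\[
\Pi_u=O_u^\dagger\big(\ket{\Gamma}\!\bra{\Gamma}\otimes\sI\big)O_u,
\qquad
\delta_u=\|(\sI-\Pi_u)\phi_u\|^2 .
\]
We have $\|\phi_{u+1}\|^2\le\|\phi_u\|^2-\delta_u$ and $\delta_T\le\|\phi_T\|^2$.
Therefore $\sum_u\delta_u\le1$.

Let $K_u$ be the Hermitian operator that gives the mean of $\omega_i$ when trial $u$ continues with part (c).
This continuation measures $r_i$, attaches a sign, and enters stage $i+1$.
Thus $\|K_u\|\le\|M_{i+1}\|$, and
\begin{align}
|\E\,\omega_i|
=\Big|\frac1T\sum_u\braket{\phi_u|K_u|\phi_u}\Big|
\le\frac1T\sum_u\Big(\big|\braket{\phi_u|\Pi_uK_u\Pi_u|\phi_u}\big|+2\sqrt{\delta_u}\,\|M_{i+1}\|\Big). \label{eq:split}
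\end{align}

We can write $\Pi_u\phi_u=O_u^\dagger(\ket{\Gamma}\otimes\xi)$ for some vector $\xi$ of norm at most one.
If $\xi\neq0$, consider the following circuit with advice $\xi/\|\xi\|$.
Given a body, it applies $O_u^\dagger$, simulates both parties for the rest of Step 1, and outputs $\omega_{i+1}$.
It does not need the key, since no message in the rest of Step 1 depends on it.
If $h(\rho)$ is its mean output on input $\rho$, then
\[
\braket{\phi_u|\Pi_uK_u\Pi_u|\phi_u}=\|\xi\|^2\,\E_r(-1)^{z\cdot r}h(\rho_r),
\]
where $r$ is uniform.
This is negligible by \eqref{eq:gad}, because $z\ne0$.
Finally, $\sum_u\sqrt{\delta_u}\le\sqrt T$, so \eqref{eq:split} gives \eqref{eq:contract}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:q}]
We use induction on $c$, for all polynomially bounded $L$ together.
\begin{itemize}
\item \textbf{Correctness}:
Since $\Phi_{c-1}$ is exact, the retrieved key and the body of gadget $j$ are in the state $\ket{\Gamma}$.
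So every test passes.
In part (c), group $p$ uses gadget $p+\sigma=j$.
By teleportation, $C_{x_i}D_{x_i}$ holds the old message $(p,x_{i-1})$, acted on by the Pauli operator of $\mu_i(p,x_{i-1})$ and then by $W_{L_i}$.
Step 4 inverts these maps exactly, also in the presence of a reference.

\item \textbf{Secrecy}:
Let $\Phi_{c-1}$ be $\epsilon_{c-1}$-secret, with $\epsilon_0=0$.
We change the user in three steps and omit negligible terms.

(i) Replace all indices in Step 3 by $0$.
The outputs of these calls affect no later message.
Conditioning on the user's classical records and taking the server's state as advice, we see that the cost is at most $\epsilon_{c-1}$.

(ii) Replace $x_t$ in Step 2 by a uniform string.
Let $r=r_1+\cdots+r_t$.
Let $o_y$ be the server's final bit when $y$ is sent in Step 2, with $o_y=0$ if Step 1 aborts.
After (i), the server can produce $o_y$ by itself at the end of Step 1.
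The indicator of $y=x_0+r$ equals $B^{-1}\sum_z(-1)^{z\cdot(y+x_0+r)}$, and the term $z=0$ corresponds to a uniform $y$.
By Lemma~\ref{lemm:xor}, the cost is at most
\[
\frac1B\sum_y\sum_{z\ne0}\big|\E\,[o_y(-1)^{z\cdot r}]\big|\le B\big(2/\sqrt T\big)^t .
\]

(iii) The key retrieved in the last trial of each stage is now unused.
The user knows $\theta$ in advance, so she can run $\Phi_{c-1}$ in that trial with index $0$ in place of $j$.
The cost is at most $t\epsilon_{c-1}$.

After (iii), the index $j$ of a last trial occurs only in $\sigma=p+j$, which is uniform.
The interaction no longer depends on $k$.
Comparing two targets gives
$\epsilon_c\le2(t+1)\epsilon_{c-1}+2B(2/\sqrt T)^t$,
and the stated bound follows.

\item \textbf{Complexity}:
Let $Q_c(L)$ be the user cost, with room reserved for all $T$ trials of every stage.
By Proposition~\ref{prop:ext} and Theorem~\ref{theo:cl}, the work outside the calls to $\Phi_{c-1}$ is at most $\Lambda\eta^tL$.
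Here $\Lambda=tTB\kappa'$ for a fixed polynomial $\kappa'$.
Thus $Q_0(L)\le\Lambda L$ and
\[
Q_c(L)\le tT\,Q_{c-1}(2Bn)+Q_{c-1}(\eta^tL)+\Lambda\eta^tL .
\]
Induction gives $Q_c(L)\le\Lambda(3\eta^t)^c\big(L+2Bn(tT)^c\big)$, which implies the stated bound.
The server's size is bounded by a fixed polynomial in $\lambda$, $B^c$, $Q_c(L)$, and the table size \eqref{eq:table}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c) in Theorem~\ref{theo:main}]
Let $\vF\le\lambda^d$ for an integer $d\ge1$, and fix $a\ge2$.
Let $B$ be the least power of two that is at least $\lambda^{1/(8a)}$, and set
\[
c=8ad,\qquad T=\big\lceil\lambda^{1/(4a(c+1))}\big\rceil,\qquad t=8a(a+1)(c+1).
\]
Pad the database to $B^c=O(\lambda^d)$ messages.
Apply Theorem~\ref{theo:q} with security parameter $\lceil\lambda^\beta\rceil$, where the constant $\beta>0$ is so small that $\kappa'n\eta^{tc}\le\lambda^{1/(4a)}$.
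This rescaling preserves polynomial size and negligibility.

The user cost is $O(\lambda^{3/(4a)})\ell\le\lambda^{1/a}\ell$.
The error is $O(B\lambda^{-a-1})\le\lambda^{-a}$.
By \eqref{eq:table}, the tables have size $O(\lambda^{2d+2})$.
Only the implied constants depend on $a$, so the size condition of Lemma~\ref{lemm:diag} holds.
Letting $a$ grow slowly gives (c).
\end{proof}

\section{Rate-One QPIR Protocol from One-Way Functions}\label{sec:rate}

We now prove Theorem~\ref{theo:rate}.
Two CNOT operations in opposite directions move $X_k$ into an empty register.
We split each of them into many small sessions, so that testing a few sessions costs much less than $\ell$.

Fix $a\ge2$, and let $K$ be the least even integer that is at least $4a(a+1)\ln\lambda$.
Put $N=3K$, $w=K/2$, and $\tau=1/a$.
Let $\F$ be the smallest field of characteristic two with at least $4K$ elements.
Fix distinct points $\alpha_1,\ldots,\alpha_N,\beta_1,\ldots,\beta_K\in\F$.
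After padding by fewer than $K\log|\F|$ qubits, a message consists of $K$ blocks, each with basis $\F^L$.
Let $X_0$ be one more register of this form.

We use two encodings.
\begin{itemize}
\item A basis state of $X_1,\ldots,X_{\vF}$ determines a polynomial $g\colon\F\to(\F^L)^{\vF}$ of degree less than $K$, where $g(\beta_j)$ lists the $j$-th blocks of all messages. It is encoded as $\ket{g(\alpha_1),\ldots,g(\alpha_N)}$.
\item A basis state $\ket{y_1,\ldots,y_K}$ of $X_0$ is encoded as the uniform superposition of $\ket{h(\alpha_1),\ldots,h(\alpha_N)}$ over all $h\colon\F\to\F^L$ of degree less than $N$ with $h(\beta_j)=y_j$ for every $j$.
\end{itemize}
Both encodings are CNOT circuits with ancillas in $\ket{0}$ or $\ket{+}$.
\emph{Share} $i$ consists of the two registers belonging to $\alpha_i$.
For $q\in\F^{\vF}$, define on a share
\[
\mathsf U(q)\ket{u,v}=\ket{u,v+q\cdot u},\qquad H(q)=W\,\mathsf U(q),
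\]
where $W$ is the commitment \eqref{eq:pad} with a pseudorandom Pauli operator.
By \eqref{eq:bind},
\begin{align}
\Tr_CH(q)(\cdot)H(q)^\dagger\approx\Tr_CH(0)(\cdot)H(0)^\dagger. \label{eq:hide}
\end{align}

\begin{prot}[Hidden CNOT from $X_k$ to $X_0$]\label{prot:cnot}
The server encodes its registers.
The user chooses a uniformly random polynomial $\gamma\colon\F\to\F^{\vF}$ of degree less than $2K$ such that every $\gamma(\beta_j)$ is the $k$-th unit vector.
She sets $q_i=\gamma(\alpha_i)$ and samples the modes, conditioned on having at most $2\tau N$ tests.
Session $i$ is as follows.
\begin{enumerate}
\item \textbf{Query}: The user prepares $J$ and sends $I$ as in Protocol~\ref{prot:cl}.
\item \textbf{Answer}: Controlled on the value $q$ of $I$, the server applies $H(q)$ to share $i$. It returns $I$ and $C$, and keeps $D$.
\item \textbf{Mode}: The user repeats the CNOT gates from $J$ to $I$ and announces the mode. In a real session she stores $C$, and the session ends.
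\item \textbf{Test}: The server sends $D$. The user measures the projector onto the range of the isometry
\[
\hat H=|\F|^{-\vF/2}\sum_q\ket{q}_J\ket{0}_I\otimes H(q)
\]
and aborts if this fails. Otherwise, she applies $\hat H^\dagger$ and then $H(q_i)$. She stores the new $C$ and returns the new $D$.
\end{enumerate}
The server takes the registers $D$ as its new shares and reverses the encoding circuits.
\end{prot}

\begin{prot}[Rate-one QPIR]\label{prot:rate}
The server prepares $X_0$ in $\ket{0}$.
\begin{enumerate}
\item \textbf{Transfer}: The parties run Protocol~\ref{prot:cnot} twice, with independent randomness and fresh ancillas. Before and after the second run, the server applies Hadamard gates to all qubits of $X_0,\ldots,X_{\vF}$.
\item \textbf{Answer}: The server sends $X_0$.
\item \textbf{Reconstruction}: The user measures the stored seeds. She computes the resulting Pauli operator on $X_0$ and undoes it.
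\end{enumerate}
\end{prot}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
We check the three properties for fixed $a$.
\begin{itemize}
\item \textbf{Correctness}:
An honest server passes every test, and both modes apply $H(q_i)$ to share $i$.
First ignore the Pauli operators.
The gates $\mathsf U(q_i)$ replace $h$ by $h+\gamma\cdot g$.
The polynomial $\gamma\cdot g$ has degree less than $N$, and its value at $\beta_j$ is the $j$-th block of $X_k$.
Hence Protocol~\ref{prot:cnot} performs exactly the qubitwise CNOT from $X_k$ to $X_0$.
The second run performs the CNOT in the other direction, so $\ket{x}_{X_k}\ket{0}_{X_0}$ becomes $\ket{0}_{X_k}\ket{x}_{X_0}$.

All the gates involved are Clifford gates known to the user.
She can therefore commute the Pauli operators of the seeds to the end of the circuit and correct $X_0$ exactly.

\item \textbf{Secrecy}:
Consider one run of Protocol~\ref{prot:cnot}.
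Removing the conditioning on the modes costs at most $\exp(-\tau N/3)\le\lambda^{-4(a+1)}$.
The stored registers $C$ affect no message.
By \eqref{eq:hide}, we may replace the user's own application of $H(q_i)$ in Step 4 by $H(0)$.
Tests then do not use $q_i$.

Let $A_i(q)$ be the purified session up to the announcement of the mode, given $J=q$.
Let $O_i$ be the unitary by which the server answers a test, with its ancillas included in the output of $A_i(q)$.
Then \eqref{eq:pass} holds with $R_i(q)=O_i^\dagger(\ket{0}_I\otimes H(q))$.
Here $G_i(q)=R_i(q)P_i$ depends on $q$, so we must bound $\zeta$ in Lemma~\ref{lemm:ses}.

Expand $F_1$ and $F_2$ over the modes and test outcomes, and substitute $E_i=A_i-G_i$.
Each becomes a sum of $2^{O(N)}$ terms $\mathrm{Re}\braket{\phi'|\Pi'|\phi}$, with $\Pi'\in\{\Pi,\sI\}$ and real coefficients of modulus at most one.
The vectors $\phi$ and $\phi'$ follow the same modes and outcomes, because the flags are orthogonal.
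Each uses $A_i(q_i)$ in at most $w$ real sessions and $G_i(q_i)$ in its other real sessions.

Such a term is the mean output of an efficient Hadamard test.
A control qubit selects the operators of $\phi$ or of $\phi'$ in each session.
The operator $P_i$ is implemented by running the test on fresh ancillas, and the output is $0$ if a required projection fails.
Suppose that both vectors use $G_i(q_i)$.
Then the circuit uses $q_i$ only in one uncontrolled application of $H(q_i)$, whose output $C$ is never touched again.
By \eqref{eq:hide}, replacing this $q_i$ by $0$ changes the term negligibly.

It follows that $F_1$ and $F_2$ are everywhere within $2^{O(N)}\negl(\lambda)$ of sums of functions of at most $2w=K$ queries each.
Any $K$ queries are independent and uniform.
Since $N=O(\log\lambda)$, we can take $\zeta$ negligible.
By Lemma~\ref{lemm:ses}, making all queries uniform costs at most $6\sqrt N\lambda^{-a-1}+\negl(\lambda)$.

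We do this for the second run and then for the first.
The resulting interaction does not depend on $k$, so Protocol~\ref{prot:rate} is $\lambda^{-a}$-secret.

\item \textbf{Complexity}:
Let $\ell'$ be the padded length.
A share has $(\vF+1)\ell'/K$ qubits.
The two runs contain at most $12K/a$ tests, each of which sends a share in both directions.
Hence
\[
\CC\le\ell'+\frac{24(\vF+1)}{a}\,\ell'+O\big(K(\lambda+\vF\log K)\big)
\le\Big(1+\frac{25(\vF+1)}a\Big)\ell,
\]
where we used $\ell\ge\lambda^2$.
\end{itemize}
The circuit size is bounded by a fixed polynomial in $\ell$, $\lambda$, and $K$.
Lemma~\ref{lemm:diag} completes the proof.
\end{proof}

The rate is optimal even without secrecy.
Each transmitted qubit at most doubles the Schmidt rank between the user and the rest of the world, and an exact protocol can leave her with $\ell$ ebits.

\begin{remark}[One round at low rate]
If one-way functions exist and the rate does not matter, the idea of \cite{ABG26} extends directly to qubit messages.
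A distributed point function gives short keys $\mathsf k_0,\mathsf k_1$, each of which hides $k$, whose expansions $v(\mathsf k_0),v(\mathsf k_1)\in\{0,1\}^{\vF}$ differ exactly at $k$.
The user sends the second register of $(\ket{0,\mathsf k_0}+\ket{1,\mathsf k_1})/\sqrt2$ for two independent key pairs.
The server applies $\sZ^{v(\mathsf k)}$ controlled on the first register and $\sX^{v(\mathsf k')}$ controlled on the second, and returns both.
After erasing the keys and relabeling, the user shares $\frac12\sum_{x,z}\ket{x,z}\otimes\sX^x\sZ^z\ket{\psi_k}$ with the server.
The other messages receive Pauli operators that do not depend on $x,z$.
By the teleportation identity, mapping $\ket{x,z}$ to the Bell basis gives her $\ket{\psi_k}$.
This costs $\mathrm{poly}(\lambda)$ per qubit and needs one-way functions, so it yields neither main theorem.
\end{remark}

\section{Conclusion}

We have identified the assumption behind one-server QPIR for quantum messages.
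A user smaller than the database is possible exactly when succinct commitments exist, and in that case her cost per qubit can be made subpolynomial against malicious servers.
With one-way functions, a fixed number of long messages can be served at rate one.

Several questions remain.
Our necessity proof concerns the memory of the purified user.
It covers every protocol with $\UC(\Phi)<\vM$, but not protocols with short communication and a large user.
The rate-one protocol relies on Pauli masks, and its reduction loses a factor $2^{O(N)}$.
We do not know whether rate one follows from arbitrary succinct commitments, or whether polynomially secure one-way functions give it for polynomially many messages.
It would also be useful to replace Lemma~\ref{lemm:diag} by an explicit amplification and to reduce the number of rounds.

\end{document}
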